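\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\fm}{\mathfrak m}
\newcommand{\X}{\mathcal X}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ha}{\widehat\alpha}

\title{\bf Rates, Limit Laws and an Efficiency Threshold for Optimal Transport Aggregation of Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chamroukhi and Pham aggregate locally fitted mixture-of-experts (MoE) models through a covariate-dependent transport plan, and prove that the resulting estimator is consistent. We determine its rate, its limit law and the risk of its gates. Let $M$ machines hold $n$ observations each, let $N=Mn$, and let the server use $S$ supporting covariates. Consistency holds for arbitrary $M$, for bounded $S$, and after one majorization--minimization step. The experts converge at rate $N^{-1/2}+n^{-1}$ and are efficient when $M=o(n)$. The gates behave differently when two experts coincide on a hyperplane. As $M\to\infty$ and $S/\log n\to\infty$, their mean squared error is $|B|^2/n+v/(S\sqrt n)$ to leading order. The constants are explicit, and are generically nonzero for Gaussian experts of equal variance. If $B\ne0$, $M\to\infty$ and $M=o(n)$, the estimator has the limit law of the centralized estimator if and only if $S=o(\sqrt{n/\log M})$. We also find the limit law of the gates for every limit of $S/\sqrt n$, with $M$ fixed or growing. Summing the cost over the supporting sample before transporting restores efficiency.
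\end{abstract}

\noindent{\bf Keywords:} Mixture-of-Experts; Mixture Reduction; Optimal Transport; Distributed Estimation; Asymptotic Efficiency; Poisson Limit

\section{Introduction}

When a dataset is spread over $M$ machines, each machine can fit its own mixture-of-experts (MoE) model \citep{jacobs}. The fits cannot be averaged directly, since their experts are labeled arbitrarily. \citet{CP} combine them in one round of communication. They transport the local experts onto $K$ target experts, separately at each of $S$ supporting covariates, and fit softmax gates to the transported masses. Their main result, Theorem~3.5, states that this reduction estimator is consistent when $M$ is fixed, $S\to\infty$, and a nonconvex objective is minimized globally up to $o_P(1)$. They leave the rate open, and note that their algorithm need not find the global minimum.

For mixtures without covariates, reduction is as efficient as centralized maximum likelihood as long as $M$ is small compared with the local sample size $n$ \citep{ZTC}. We show that for MoE models this remains true for the experts, but can fail for the gates.

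The reason is as follows. Two different experts may coincide on a hyperplane of covariates. Within a distance of order $n^{-1/2}$ of that hyperplane, the plan sends some local experts to the wrong target. The mass involved is of order $n^{-1/2}$. It lies within $n^{-1/2}$ of the target that receives it, so it moves the experts by only $n^{-1}$. The gates are fitted to the masses themselves and move by $n^{-1/2}$. This error need not average out over the machines.

\paragraph*{Related work.}
\citet{ZC} introduced transport-based reduction for distributed Gaussian mixtures and proved the rate $N^{-1/2}$ for fixed $M$. For general finite mixtures, \citet[Theorem~3.2]{ZTC} proved this rate for $M\le n$, and efficiency for $M=o(n)$, for the global minimizer. \citet{CFMR} treat corrupted transmissions, and align the components with those of an anchor machine. These papers concern unconditional mixtures. The proof of \citet{ZTC} shows that the components are matched correctly with high probability and then linearizes the barycenters. We use the same linearization, together with the bias--variance argument for averaging of \citet{ZDW}. Correct matching fails in our setting, and most of our work goes into the mismatched mass. Rates for centralized MoE estimation are given by \citet{ho} and \citet{nguyen}. We know of no earlier rate for the estimator of \citet{CP}.

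That hard assignment can bias a mixture estimate is classical \citep{bryant}. Our upper bounds use a margin condition in the sense of \citet{MT}. Rescaling a thin neighborhood of a boundary into a cylinder, on which the sample becomes a Poisson process, is an idea of \citet{KW}; see also \citet{EK}.

\subsection{The MoE model}

Let $K\ge2$ and $d\ge1$, and let $x\in\R^{d+1}$ be a covariate vector whose first coordinate is $1$. The model is
\[
f(y|x;\theta)=\sum_{k=1}^K\pi_k(x;\alpha)\,\varphi(y|A_x\beta_k),
\qquad
\pi_k(x;\alpha)=\frac{e^{x^\top\alpha_k}}{\sum_je^{x^\top\alpha_j}},\qquad\alpha_K=0,
\]
with $\theta=(\alpha,\beta)$ and $\beta=(\beta_1,\dots,\beta_K)$. Here $\beta_k=(b_k,\nu_k)\in\R^{d+1}\times\R^r$ consists of regression coefficients and dispersion parameters, and $A_x\beta_k=(x^\top b_k,\nu_k)$. This covers the two families for which \citet{CP} give algorithms: Gaussian experts, where $\nu_k$ is the variance, and logistic experts, where $r=0$. The true parameter is $\theta^*$, and $\pi_k^*=\pi_k(\cdot;\alpha^*)$.

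\subsection{Main contributions}

\begin{enumerate}[label=\roman*)]
\item We prove consistency without requiring $M$ to be fixed, $S$ to diverge or the minimum to be global. We also give rates for the experts and the gates (Theorem~\ref{thm:rate}).
\item We find the limit law of the gates for fixed and for growing $M$ (Theorem~\ref{thm:limit}), and the leading terms of their risk (Theorem~\ref{thm:risk}). These results show that the rate for the gates cannot be improved in general.
\item We locate the supporting sample size at which efficiency is lost (Theorem~\ref{thm:threshold} and Table~\ref{tab}).
\item We show that a small change to the plan removes the loss (Theorem~\ref{thm:pooled}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Error of the gating parameter when $M\to\infty$, $M=o(n)$ and $B\neq0$.}\label{tab}
\begin{tabular}{ll}
\toprule
Supporting sample & Error\\
\midrule
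$S=o(\sqrt{n/\log M})$ & $O_P(N^{-1/2})$, with the centralized limit law\\
$\sqrt{n/\log M}\lesssim S=o(\sqrt n)$ & $o_P(n^{-1/2})$, but not $O_P(N^{-1/2})$\\
$S\sim\tau\sqrt n$ & $n^{-1/2}$ times a Poisson integral, in the limit\\
$S/\sqrt n\to\infty$ & $n^{-1/2}(B+o_P(1))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Reduction of distributed MoE models}

\subsection{Problem setting}

Machine $m$ holds $N_m$ observations, has weight $\lambda_m=N_m/N$, and sends a $K$-expert estimate $\widehat\theta^{(m)}=(\ha^{(m)},\hb^{(m)})$. For the analysis only, every estimator is relabeled so that its experts are closest to $\beta^*$. Put
\[
\xi^{(m)}=\widehat\theta^{(m)}-\theta^*,\qquad
\bar\xi=\sum_m\lambda_m\xi^{(m)},\qquad
\rho^2=|\xi^{(1)}|^2+\sum_m\lambda_m|\xi^{(m)}|^2 .
\]
Thus $\bar\xi$ is the error of the correctly aligned average. For a vector $z$ of the dimension of $\theta$, we write $z_\alpha$, $z_\beta$ and $z_k$ for the blocks of the gates, of all the experts and of expert $k$.

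\subsection{The reduction estimator}

The server holds covariates $x_1,\dots,x_S$. Write $A_s=A_{x_s}$. Given a cost $c$, the relaxed transport objective of \citet{CP} is
\[
\mathcal R(\beta)=\frac1S\sum_{s,m,k}\lambda_m\pi_k(x_s;\ha^{(m)})\min_j c\big(A_s\hb_k^{(m)},A_s\beta_j\big).
\]
A \emph{plan} for $\beta$ is a choice $j(m,k,s)$ of the minimizing indices, with ties broken arbitrarily. Freezing the indices at a plan for $\beta^\circ$ gives a surrogate $\mathcal S(\beta,\beta^\circ)\ge\mathcal R(\beta)$, with equality at $\beta=\beta^\circ$. A majorization--minimization (MM) step from $\beta^\circ$ minimizes this surrogate. The parameter spaces $\mathcal A$ and $\mathcal B$ are specified in A1 below.

\begin{definition}[Reduction estimator]\label{def}
Let $\beta^\circ\in\mathcal B^K$ satisfy $\mathcal R(\beta^\circ)\le\mathcal R(\hb^{(1)})$, and let $\bar\beta$ minimize $\mathcal S(\cdot,\beta^\circ)$ over $\mathcal B^K$. With a plan $j(m,k,s)$ for $\bar\beta$, let
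\begin{equation}\label{eq:gate}
\bar\alpha\in\arg\max_{\alpha\in\mathcal A}\ \frac1S\sum_{s,m,k}\lambda_m\pi_k(x_s;\ha^{(m)})\log\pi_{j(m,k,s)}(x_s;\alpha).
\end{equation}
We call $\bar\theta=(\bar\alpha,\bar\beta)$ a reduction estimator.
\end{definition}

A global minimizer of $\mathcal R$ is an MM update of itself, so the estimator defined by \citet{CP} is covered. Every iterate of their MM algorithm is also covered, from the first step onward, if the algorithm is started at the experts of machine~1. Our results hold for all measurable choices in the definition.

\subsection{Crossing experts and assumptions}

Let $\X$ be the covariate space and $t_{kj}(x)=x^\top(b_k^*-b_j^*)$. Experts $k\neq j$ \emph{cross} if $\nu_k^*=\nu_j^*$ and the hyperplane $H_{kj}$ of covariate vectors with $t_{kj}(x)=0$ meets $\X$. For logistic experts the first condition is empty. For Gaussian experts it says that the variances are equal. All pairs cross in the simulation design of \citet{CP}.

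\begin{enumerate}[label=A\arabic*.]
\item The expert space $\mathcal B$ is compact and convex. The gating space is $\mathcal A=\{\alpha:\max_{j,k}|\alpha_j-\alpha_k|\le R_0\}$, which is invariant under relabeling. The point $\theta^*$ is interior and the $\beta_k^*$ are distinct.
\item Let $\mathcal U=\R\times\mathcal V$, where the open convex set $\mathcal V$ contains all admissible dispersions. The cost is nonnegative and $C^3$ on $\mathcal U^2$, and vanishes exactly on the diagonal. Its Hessian in the second argument, $G(u)=\nabla_2^2c(u,u)$, is positive definite.
\item The $x_s$ are i.i.d.\ from a law $\mu$ on the compact set $\X$, under which the last $d$ coordinates have a density $p$. Moreover $S\ge Kd+1$.
\item The density $p$ is bounded.
\item The observations are i.i.d., $N_m=n$, and all machines use the same estimator. It satisfies $\xi^{(m)}=\bar\psi^{(m)}+R^{(m)}$, where $\bar\psi^{(m)}$ is the mean over machine $m$ of a fixed centered function $\psi$ of one observation. The covariance $V$ of $\psi$ is positive definite, $\E e^{a|\psi|}<\infty$ for some $a>0$, and $\E|R^{(m)}|^q=O(n^{-q})$ for every $q\ge1$.
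\item The supporting sample is independent of the local data. Different crossing pairs have different hyperplanes. The density $p$, extended by zero, is continuous at almost every point of each of these hyperplanes, with respect to surface measure.
\end{enumerate}

A2 holds for the Kullback--Leibler cost with Gaussian or logistic experts. Proposition~\ref{prop:gauss} verifies A5 for the maximum likelihood estimator (MLE) with Gaussian experts. Where A6 is not assumed, the supporting sample may be drawn from the training covariates.

Under A5, let $\bar\psi_N$ be the mean of $\psi$ over all $N$ observations. We call an estimator \emph{efficient} if its error is $\bar\psi_N+o_P(N^{-1/2})$. It is then equivalent to first order to the centralized estimator, and $\sqrt N$ times its error converges to $\mathcal N(0,V)$.

\section{Asymptotic theory of the reduction estimator}

Limits are taken as the local sample sizes grow. Both $M$ and $S$ may vary along the sequence.

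\subsection{Consistency and rates}

\begin{theorem}[Rates of the reduction estimator]\label{thm:rate}
Let $M\ge1$ and $S\ge Kd+1$ be arbitrary sequences.
\begin{enumerate}[label=(\roman*)]
\item Under A1--A3, $\bar\beta-\beta^*=O_P(\rho)$. If $\max_m\PP(|\xi^{(m)}|>\varepsilon)\to0$ for every $\varepsilon>0$, then $\bar\theta$ is consistent.
\item Under A1--A4,
\[
\bar\beta-\beta^*=\bar\xi_\beta+O_P(\rho^2),\qquad \bar\alpha-\alpha^*=O_P(\rho).
\]
If no pair crosses, then $\bar\alpha-\alpha^*=\bar\xi_\alpha+O_P(\rho^2)$.
\item Under A1--A5,
\[
\bar\beta-\beta^*=O_P(N^{-1/2}+n^{-1}),\qquad\bar\alpha-\alpha^*=O_P(n^{-1/2}).
\]
If $M=o(n)$, then $\bar\beta$ is efficient, and so is $\bar\theta$ when no pair crosses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Parts (i) and (ii) transfer any rate of the local estimators to the aggregate, and allow dependence between the machines.

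\subsection{Limit law of the gates}

For a crossing pair, let $b_{kj}'\ne0$ consist of the last $d$ coordinates of $b_k^*-b_j^*$. Let $\mu_{kj}$ be the measure with density $p/|b_{kj}'|$ with respect to surface measure on $H_{kj}$ (counting measure if $d=1$). Let $\Sigma$ be the disjoint union of the cylinders $H_{kj}\times\R$ over the crossing pairs $k<j$, and let $\fm$ equal $\mu_{kj}\otimes dt$ on each cylinder. The coordinate $t$ stands for $\sqrt n\,t_{kj}$.

Put $\be=(1,0,\dots,0)^\top\in\R^{1+r}$. For $x\in H_{kj}$, write $G=G(A_x\beta_k^*)$ and $\|u\|_G^2=u^\top Gu$, and define
\[
Q_{kj}(x,t;z,\bar z)=\|t\be+A_x(z_k-\bar z_j)\|_G^2-\|A_x(z_k-\bar z_k)\|_G^2 .
\]
In the limit, $Q_{kj}<0$ means that expert $k$ of a machine with rescaled error $z$ is sent to target $j$, when the targets have rescaled error $\bar z$. Let $e_1,\dots,e_{K-1}$ be the standard basis of $\R^{K-1}$, and let $e_K=0$. On the cylinder of $k<j$, the resulting change in the gating score is
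\begin{align*}
g(x,t;z,\bar z)=\big[&\pi_k^*(x)\1\{Q_{kj}(x,t;z,\bar z)<0\}\\
&-\pi_j^*(x)\1\{Q_{jk}(x,-t;z,\bar z)<0\}\big]\,(e_j-e_k)\otimes x .
\end{align*}
For $\bz=(z^{(1)},\dots,z^{(M)})$ with mean $\bar z$, and for $\zeta\sim\mathcal N(0,V)$, set
\[
F^{\bz}=\frac1M\sum_mg(\,\cdot\,;z^{(m)},\bar z),\qquad F^\infty=\E\,g(\,\cdot\,;\zeta,0).
\]

The function $F^\infty$ has a closed form. Let $\omega_k(x)$ be the standard deviation of $\be^\top GA_x\zeta_k/G_{11}$. For Gaussian and logistic experts, this is the asymptotic standard deviation of the local estimate of $x^\top b_k^*$. It is bounded away from zero, because $V$ is positive definite and the first coordinate of $A_x^\top G\be/G_{11}$ is $1$. Since
\begin{equation}\label{eq:Q0}
Q_{kj}(x,t;z,0)=G_{11}t^2+2t\,\be^\top GA_xz_k,
\end{equation}
we have for $t\neq0$, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:Finf}
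F^\infty(x,t)=\Big[\pi_k^*(x)\Phi\Big(\frac{-|t|}{2\omega_k(x)}\Big)-\pi_j^*(x)\Phi\Big(\frac{-|t|}{2\omega_j(x)}\Big)\Big](e_j-e_k)\otimes x .
\end{equation}
With $\pi^*=(\pi_1^*,\dots,\pi_{K-1}^*)^\top$, let $J=\int(\operatorname{diag}\pi^*-\pi^*\pi^{*\top})\otimes xx^\top d\mu$. Define $v=\int|J^{-1}F^\infty|^2d\fm$ and
\begin{equation}\label{eq:B}
B=J^{-1}\!\int F^\infty d\fm=\frac4{\sqrt{2\pi}}\,J^{-1}\sum_{k<j}\int\big(\pi_k^*\omega_k-\pi_j^*\omega_j\big)(x)\,(e_j-e_k)\otimes x\;d\mu_{kj}(x),
\end{equation}
where the sum runs over the crossing pairs.

Finally, for an integrable $F$ on $\Sigma$, put $Y_0(F)=0$ and $Y_\infty(F)=\int F\,d\fm$. For $0<\tau<\infty$, put $Y_\tau(F)=\tau^{-1}\sum_{(x,t)\in\Pi}F(x,t)$, where $\Pi$ is a Poisson process of intensity $\tau\fm$.

\begin{theorem}[Limit law of the gates]\label{thm:limit}
Assume A1--A6 and $S/\sqrt n\to\tau\in[0,\infty]$.
\begin{enumerate}[label=(\roman*)]
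\item If $M$ is fixed, then
\[
\sqrt n(\bar\alpha-\alpha^*)\ \Rightarrow\ \bar\zeta_\alpha+J^{-1}Y_\tau(F^{\bzeta}),
\]
where $\bzeta$ consists of $M$ independent $\mathcal N(0,V)$ vectors, independent of $\Pi$.
\item If $M\to\infty$ at any speed, then $\sqrt n(\bar\alpha-\alpha^*)\Rightarrow J^{-1}Y_\tau(F^\infty)$. For $\tau=\infty$ the limit is the constant $B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The choice $S=N/M$ of \citet{CP} corresponds to $\tau=\infty$.

\subsection{Risk and efficiency threshold}

\begin{theorem}[Risk of the gates]\label{thm:risk}
Assume A1--A6, $M\to\infty$ and $S/\log n\to\infty$. Then
\[
\E|\bar\alpha-\alpha^*|^2=\frac{|B|^2}n+\frac v{S\sqrt n}+o\Big(\frac1n+\frac1{S\sqrt n}\Big).
\]
\end{theorem}

If $B\neq0$, then $v>0$, and the risk is at least of order $1/n$. This is the order attained by a single machine.

\begin{theorem}[Efficiency threshold]\label{thm:threshold}
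Assume A1--A5 and $2\le M=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item If $S=o(\sqrt{n/\log M})$, then $\bar\theta$ is efficient.
\item Assume A6, $B\neq0$ and $M\to\infty$. If $S$ is not $o(\sqrt{n/\log M})$, then $\sqrt N(\bar\alpha-\alpha^*)$ is not bounded in probability.
\item Assume A6, $\fm\ne0$ and $S/\sqrt n\to\tau\in(0,\infty]$, with $M$ fixed. Then the limit in Theorem~\ref{thm:limit}(i) has second moment strictly larger than $\E|\bar\zeta_\alpha|^2$, so $\bar\alpha$ is not efficient.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices~\ref{app:risk} and~\ref{app:threshold}. Part (i) is not a reason to choose $S$ small. A small supporting sample usually misses the neighborhoods of the hyperplanes, but the rare samples that hit them produce the term $v/(S\sqrt n)$ in the risk.

The next result, proved in Appendix~\ref{app:gauss}, shows that the hypotheses hold in the standard example.

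\begin{proposition}\label{prop:gauss}
Let the data be i.i.d.\ from a MoE with Gaussian experts and covariate law $\mu$. Use the Kullback--Leibler cost and local MLEs over $\mathcal A\times\mathcal B^K$, and assume A1--A4.
\begin{enumerate}[label=(\roman*)]
\item The Fisher information $I$ is invertible, and A5 holds with $\psi=I^{-1}\nabla_\theta\log f(\cdot;\theta^*)$ and $V=I^{-1}$.
\item Let the true experts share a variance $\sigma^2$, and fix distinct $b_1^*,\dots,b_K^*$ for which $\fm\neq0$. Then $B\neq0$ for Lebesgue-almost every $(\alpha^*,\sigma^2)$.
\end{enumerate}
\end{proposition}

\section{An efficient reduction with a pooled cost}

Two experts may be indistinguishable at one covariate, but they differ on any set of covariates that spans $\R^{d+1}$. We therefore use one assignment for all $s$:
\[
j(m,k)\in\arg\min_j\ \sum_sc\big(A_s\hb^{(m)}_k,A_s\hb^{(1)}_j\big).
\]
Let $\widetilde\beta$ minimize the surrogate with these indices, and let $\widetilde\alpha$ solve \eqref{eq:gate} with the same indices. No further communication is needed. This is the plan of \citet{ZC} for an averaged cost, with an anchor as in \citet{CFMR} and in the aligned-average baseline of \citet{CP}.

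\begin{theorem}\label{thm:pooled}
Assume A1--A2, with $\X$ compact. For every $\kappa>0$ there is a constant $C$, independent of $M$ and $S$, such that
\[
\frac1S\sum_sx_sx_s^\top\succeq\kappa\,\mathrm{Id}\quad\Longrightarrow\quad|\widetilde\theta-\theta^*-\bar\xi|\le C\rho^2 .
\]
Assume also A3, with only $S\ge d+1$ required, A5 and $M=o(n)$. Then $\widetilde\theta$ is efficient. If moreover $S/\log n\to\infty$, then $N\,\E|\widetilde\theta-\theta^*|^2\to\operatorname{trace}V$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. In the setting of Theorem~\ref{thm:risk}, with $B\ne0$ and $M=o(n)$, pooling divides the risk of the gates by a factor of order at least $M$.

\section{Conclusion and discussion}

For $M=o(n)$, one MM step from a local fit gives efficient experts. When experts cross, the covariate-dependent plan adds an error to the gates, whose law and leading risk we have computed. Pooling the cost removes this error.

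Our analysis uses single-index experts and a smooth cost, whereas the consistency theorem of \citet{CP} allows general experts and a continuous cost. Like that theorem, it assumes that every machine fits $K$ experts. The limit laws and lower bounds use an independent supporting sample. We report no experiments.

\appendix
\section*{Appendix}

Appendix~\ref{app:expansion} gives a deterministic expansion that isolates the misassigned mass. Appendix~\ref{app:mass} approximates this mass by a sum of conditionally independent terms. The theorems are derived from these two results.

\section{Proofs}

Constants $C$ may change from line to line. They may depend on the quantities in the assumptions and on a fixed $\kappa$, but not on $n$, $M$ or $S$. We write $\mu_S$ for the empirical law of the supporting sample. The gates are bounded away from zero on $\X\times\mathcal A$.

By A2 and Taylor's formula, on any compact convex subset of $\mathcal U$,
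\begin{equation}\label{eq:quad}
|u-u'|^2/C\le c(u,u')\le C|u-u'|^2 .
\end{equation}
If $u$ and $u'$ are within $\delta$ of a point $u_0$ of this set, then also
\begin{equation}\label{eq:taylor}
c(u,u')=\tfrac12\|u-u'\|^2_{G(u_0)}+O(\delta^3),\qquad
\nabla_2c(u,u')=G(u_0)(u'-u)+O(\delta^2).
\end{equation}

\subsection{A lemma on the supporting sample}

Let $\kappa_S$ be the minimum, over $T\subset[S]$ with $|T|\ge S/K$, of the smallest eigenvalue of $S^{-1}\sum_{s\in T}x_sx_s^\top$. The first diagonal entry of this matrix is $|T|/S$, so $\kappa_S\le|T|/S$. Hence
\begin{equation}\label{eq:design}
\frac1S\sum_{s\in T}|A_sw|^2\ge\kappa_S|w|^2\qquad\text{for all $w$ and all }|T|\ge S/K .
\end{equation}

\begin{lemma}\label{lem:design}
Under A3, there is $\kappa_0>0$ with $\PP(\kappa_S<\kappa_0)\le Ce^{-S/C}$. Moreover, $\sup_{S\ge Kd+1}\PP(\kappa_S<\kappa)\to0$ as $\kappa\to0$.
\end{lemma}

\begin{proof}
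Hyperplanes are $\mu$-null and the unit sphere is compact. So there is $a>0$ such that every slab $\{|w^\top x|\le a\}$ with $|w|=1$ has measure at most $1/(4K)$. By the Vapnik--Chervonenkis inequality, outside an event of probability $Ce^{-S/C}$, each such slab contains at most $S/(2K)$ of the $x_s$. Then $\kappa_S\ge a^2/(2K)$, which proves the first claim.

For fixed $S\ge Kd+1$, each admissible $T$ has at least $d+1$ points, and these span $\R^{d+1}$ almost surely. Thus $\kappa_S>0$ almost surely. Together with the first claim, this gives the second.
\end{proof}

Statements in probability may therefore be proved on $\{\kappa_S\ge\kappa\}$ for a fixed $\kappa>0$.

\subsection{A deterministic expansion}\label{app:expansion}

Put $\delta_m=|\xi^{(m)}|+\rho$, so that $\sum_m\lambda_m\delta_m^2\le4\rho^2$. Put $\gamma(x)=\min_{k\neq j}|A_x(\beta_k^*-\beta_j^*)|$, and let $J_S$ be $J$ with $\mu_S$ in place of $\mu$. With the plan used in \eqref{eq:gate}, define
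\begin{align*}
W&=\frac1S\sum_{s,m,k}\lambda_m\pi_k(x_s;\ha^{(m)})\,(e_{j(m,k,s)}-e_k)\otimes x_s,\\
U_i&=\frac1S\sum_{s,m}\lambda_m\delta_m^i\,\1\{\gamma(x_s)\le C_0\delta_m\},\qquad i=0,1.
\end{align*}

\begin{proposition}\label{prop:exp}
Assume A1--A2, with $\X$ compact, and fix $\kappa>0$. There are constants $C_0$ and $C$ such that the following hold whenever $\kappa_S\ge\kappa$.
\begin{enumerate}[label=(\alph*)]
\item $|\bar\beta-\beta^*|\le C\rho$. If $j(m,k,s)=j$, then $|A_s(\beta_k^*-\beta_j^*)|\le C_0\delta_m$. In particular $|W|\le CU_0$.
\item $|\bar\beta-\beta^*-\bar\xi_\beta|\le C(\rho^2+U_1)$.
\item $|\bar\alpha-\alpha^*-\bar\xi_\alpha-J_S^{-1}W|\le C(\rho^2+|W|^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
All parameters are bounded, as are $W$ and $J_S^{-1}$. By enlarging the constants, we may assume that $\rho$ is below any fixed positive number.

\emph{Step 1: the starting point.} By \eqref{eq:quad}, $\mathcal R(\beta^\circ)\le\mathcal R(\hb^{(1)})\le C\rho^2$. Also
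\[
\min_j|A_s(\beta_k^*-\beta_j^\circ)|^2\le C|\xi^{(m)}|^2+C\min_jc(A_s\hb^{(m)}_k,A_s\beta^\circ_j).
\]
Averaging over $m$ and $s$, and using the lower bound on the gates, we obtain
\[
\frac1S\sum_s\min_j|A_s(\beta_k^*-\beta_j^\circ)|^2\le C\rho^2 .
\]
Some index $j$ attains the minimum for at least $S/K$ values of $s$. For this index, \eqref{eq:design} gives $|\beta_k^*-\beta_j^\circ|\le C\rho$. When $\rho$ is small, different $k$ give different $j$. After relabeling $\beta^\circ$ and $\bar\beta$ together, we have $|\beta^\circ-\beta^*|\le C\rho$.

\emph{Step 2: where assignments can be wrong.} Let $|\beta'-\beta^*|\le C\rho$, and suppose that a plan for $\beta'$ sends $(m,k,s)$ to $j$. By \eqref{eq:quad},
\begin{equation}\label{eq:wrong}
|A_s(\hb_k^{(m)}-\beta_j')|\le C|A_s(\hb_k^{(m)}-\beta_k')|\le C\delta_m .
\end{equation}
It follows that $|A_s(\beta_k^*-\beta_j^*)|\le C\delta_m$.

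\emph{Step 3: the update stays close.} Let $\gamma_0=\frac12\sqrt\kappa\min_{k\ne j}|\beta_k^*-\beta_j^*|$, and fix $k$. By \eqref{eq:design}, for each $j\ne k$, fewer than $S/K$ points satisfy $|A_s(\beta_k^*-\beta_j^*)|\le\gamma_0$. Removing these points for all $j\neq k$ leaves a set $T_k$ with $|T_k|\ge S/K$.

The machines with $|\xi^{(m)}|\le2\rho$ have total weight at least $3/4$. By Step 2, for small $\rho$, the plan for $\beta^\circ$ sends their expert $k$ to target $k$ at every $s\in T_k$. Keeping only these terms in $\mathcal S(\bar\beta,\beta^\circ)\le\mathcal R(\beta^\circ)\le C\rho^2$ gives
\[
\frac1S\sum_{s\in T_k}|A_s(\bar\beta_k-\beta_k^*)|^2\le C\rho^2 .
\]
Thus $|\bar\beta-\beta^*|\le C\rho$. Step 2 with $\beta'=\bar\beta$ completes (a). We take $C_0$ large enough for both uses of Step 2.

\emph{Step 4: the experts.} The point $\bar\beta_j$ is interior. With $j^\circ$ the plan for $\beta^\circ$, it solves
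\[
\frac1S\sum_{(m,k,s):\,j^\circ(m,k,s)=j}\lambda_m\pi_k(x_s;\ha^{(m)})\,A_s^\top\nabla_2c(A_s\hb_k^{(m)},A_s\bar\beta_j)=0 .
\]
Replace the condition $j^\circ(m,k,s)=j$ by $k=j$. Every term added or removed has $\gamma(x_s)\le C_0\delta_m$, and its gradient is $O(\delta_m)$ by \eqref{eq:wrong} and (a). The sum therefore changes by $O(U_1)$. By \eqref{eq:taylor}, the new sum equals
\[
\Big(\frac1S\sum_s\pi_j^*(x_s)A_s^\top G(A_s\beta_j^*)A_s\Big)(\bar\beta_j-\beta_j^*-\bar\xi_j)+O(\rho^2).
\]
The matrix has a bounded inverse by \eqref{eq:design}. This proves (b).

\emph{Step 5: the gates.} Let $h(\alpha)=S^{-1}\sum_{s,k}\pi_k(x_s;\alpha)\,e_k\otimes x_s$. The objective in \eqref{eq:gate} has gradient
\[
W+\sum_m\lambda_mh(\ha^{(m)})-h(\alpha).
\]
We have $\nabla h(\alpha^*)=J_S$, and $\nabla h\succeq\mathrm{Id}/C$ on the convex set $\mathcal A$. The gradient at $\alpha^*$ is $W+O(\rho)$, so strong concavity gives $|\bar\alpha-\alpha^*|\le C(\rho+|W|)$. If $\rho+|W|$ is small, then $\bar\alpha$ is interior and the gradient vanishes there. Expanding $h$ at $\alpha^*$ then gives (c). Otherwise (c) holds by boundedness.
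\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:pooled}}\label{app:rate}

\paragraph{Theorem~\ref{thm:rate}.}
(i) The first claim is Proposition~\ref{prop:exp}(a). Under the stated hypothesis, boundedness gives $\E\rho^2\to0$. For every $a>0$,
\[
U_0\le\mu_S(\gamma\le a)+4C_0^2\rho^2/a^2 .
\]
The first term has mean $\mu(\gamma\le a)$, which tends to $0$ with $a$. Hence $U_0\to0$ in probability, and Proposition~\ref{prop:exp}(c) gives consistency of $\bar\alpha$.

(ii) By A4, $\mu(\gamma\le a)\le Ca$ for all $a>0$. The theorem of \citet{daniels} states that the empirical distribution function $\mathbb G$ of any number of i.i.d.\ uniform variables satisfies $\PP(\sup_u\mathbb G(u)/u\ge L)=1/L$ for $L\ge1$. By the quantile transformation, $\Gamma=\sup_{a>0}\mu_S(\gamma\le a)/a$ is $O_P(1)$. Since $U_i\le C\Gamma\rho^{1+i}$, the displayed claims follow from Proposition~\ref{prop:exp}. If no pair crosses, $\gamma$ is bounded below on $\X$, and then $U_0\le C\rho^2$.

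(iii) Under A5, Rosenthal's and Minkowski's inequalities give
\begin{equation}\label{eq:moments}
\|\rho\|_{L^q}\le C_qn^{-1/2},\qquad\|\bar\xi-\bar\psi_N\|_{L^q}\le C_qn^{-1}\qquad(q\ge2).
\end{equation}
Insert these bounds in (ii), and note that $n^{-1}=o(N^{-1/2})$ when $M=o(n)$. \qed

\paragraph{Theorem~\ref{thm:pooled}.}
We may again take $\rho$ small. If $j(m,k)=j$, then \eqref{eq:quad} gives
\[
\kappa|\hb_k^{(m)}-\hb_j^{(1)}|^2\le C|\hb_k^{(m)}-\hb_k^{(1)}|^2\le C\delta_m^2 .
\]
So $j\neq k$ forces $\delta_m\ge1/C$. The machines for which this happens have total weight at most $C\rho^2$, and none of them has $|\xi^{(m)}|\le2\rho$.

The surrogate at $\hb^{(1)}$ is at most $C\rho^2$, so Step 3 applies with $T_k=[S]$. The misassigned terms contribute $O(\rho^2)$ to the sum in Step 4 and to $W$ in Step 5. These steps give the deterministic bound. The other claims follow from \eqref{eq:moments} and Lemma~\ref{lem:design}, whose proof also applies with $K=1$. For the risk, the exceptional event has probability at most $Ce^{-S/C}=o(1/N)$. \qed

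\subsection{Two lemmas on the misassigned mass}\label{app:mass}

Assume A1--A6. For a crossing pair, put $w_{kj}=(0,b'_{kj})/|b'_{kj}|^2$. Then $x^{kj}=x-t_{kj}(x)w_{kj}$ is the projection of $x$ on $H_{kj}$. From now on, $H_{kj}$ is restricted to the projection of $\X$, which is bounded. For a function $F$ on $\Sigma$, define
\[
F_n(x)=\sum_{k<j}F\big(x^{kj},\sqrt n\,t_{kj}(x)\big),\qquad W(F)=\int F_n\,d\mu_S,
\]
where each term is evaluated on the cylinder of its own crossing pair. Let $\|F\|_1$ be the $L^1$ norm for surface measure $dx$ times $dt$. On one cylinder, a change of variables gives
\begin{equation}\label{eq:tube}
\sqrt n\int F\big(x^{kj},\sqrt n\,t_{kj}(x)\big)d\mu(x)=\int_{H_{kj}}\!\int_\R F(x,t)\,\frac{p(x+tw_{kj}/\sqrt n)}{|b'_{kj}|}\,dt\,dx .
\end{equation}
In particular $\sqrt n\int|F_n|\,d\mu\le C\|F\|_1$.

We use two further facts. Distinct hyperplanes are disjoint or transversal, so two different crossing pairs satisfy
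\begin{equation}\label{eq:two}
\mu\big(|t_{kj}|\le a,\ |t_{k'j'}|\le a\big)\le Ca^2\qquad(a>0).
\end{equation}
Also, $Q_{kj}$ is a quadratic in $t$ with leading coefficient $G_{11}\ge1/C$. Hence, uniformly in $x,z,\bar z$,
\begin{equation}\label{eq:sub}
\mathrm{Leb}\{t:|Q_{kj}|\le a\}\le C\sqrt a,\qquad Q_{kj}<0\ \Longrightarrow\ |t|\le C(|z|+|\bar z|).
\end{equation}

\begin{lemma}\label{lem:tube}
Let $|F(x,t)|\le C/(1+t^2)$. Let $\chi_n$ be uniformly Lipschitz functions with $\chi_n(0)=0$ that converge pointwise to $\chi$. Then $\sqrt n\int\chi_n(F_n)\,d\mu\to\int\chi(F)\,d\fm$.
\end{lemma}

\begin{proof}
For one pair, use \eqref{eq:tube}, A6 and dominated convergence. For several pairs, let $v_i$ denote the terms of $F_n$. Comparison with the largest term gives
\[
\Big|\chi_n\Big(\sum_iv_i\Big)-\sum_i\chi_n(v_i)\Big|\le C\sum_{i\neq i'}\min(|v_i|,|v_{i'}|).
\]
Split each integral on the right according to whether both values of $|t|$ are at most $L$. By \eqref{eq:two} and \eqref{eq:tube}, $\sqrt n$ times the integral is at most $C(L^2/\sqrt n+1/L)$. Let $n\to\infty$ and then $L\to\infty$.
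\end{proof}

Put $Z^{(m)}=\sqrt n\,\xi^{(m)}$, $\bZ=(Z^{(m)})_m$, $D_m=\sqrt n\,\delta_m$ and $\eta=\sqrt n\,|\bar\beta-\beta^*-\bar\xi_\beta|$. Each moment of $D_m$ is bounded uniformly, and $|Z^{(m)}|+|\bar Z|\le D_m$. We enlarge $C_0$ to exceed the second constant in \eqref{eq:sub}, so that $|W(F^{\bZ})|\le CU_0$.

\begin{lemma}\label{lem:mass}
\begin{enumerate}[label=(\alph*)]
\item Fix $\kappa>0$. For every $\varepsilon\in(0,1]$ there is a function $\Delta:\X\to[0,C]$, determined by the local data, such that $|W-W(F^{\bZ})|\le\int\Delta\,d\mu_S$ on $\{\kappa_S\ge\kappa,\ \eta\le\varepsilon\}$ and
\[
\Big\|\sqrt n\int\Delta\,d\mu\Big\|_{L^2}\le C(\varepsilon^{1/2}+n^{-1/4}).
\]
The constant does not depend on $\varepsilon$.
\item The bounded function $\Delta'=|F_n^{\bZ}-F_n^\infty|$ satisfies
\[
\Big\|\sqrt n\int\Delta'\,d\mu\Big\|_{L^2}\le C(M^{-1/4}+n^{-1/4}).
\]
\end{enumerate}
\end{lemma}

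\begin{proof}
(a) Fix $m$. Call a pair $\{k,j\}$ \emph{near} at $x$ if $|A_x(\beta_k^*-\beta_j^*)|\le C_0\delta_m$. By Proposition~\ref{prop:exp}(a) and \eqref{eq:sub}, only near pairs contribute to the terms of machine $m$ in $W$ and in $W(F^{\bZ})$. Let $E_m\subset\X$ be the set where two pairs are near, or where a noncrossing pair is near. Noncrossing pairs are uniformly separated on $\X$, so \eqref{eq:two} gives $\mu(E_m)\le C\delta_m^2$.

Let $x=x_s\notin E_m$ have a near pair $\{k,j\}$, and put $t=\sqrt n\,t_{kj}(x)$. Expert $k$ of machine $m$ is sent to whichever of the targets $k$ and $j$ is cheaper. We have $|x-x^{kj}|\le C\delta_m$. The points $A_x\hb_k^{(m)}$, $A_x\bar\beta_k$ and $A_x\bar\beta_j$ are thus within $C\delta_m$ of $A_{x^{kj}}\beta_k^*$. Moreover
\begin{align*}
\sqrt n\,A_x(\hb_k^{(m)}-\bar\beta_j)&=t\be+A_{x^{kj}}(Z_k^{(m)}-\bar Z_j)+O(\varepsilon+D_m^2/\sqrt n),\\
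\sqrt n\,A_x(\hb_k^{(m)}-\bar\beta_k)&=A_{x^{kj}}(Z_k^{(m)}-\bar Z_k)+O(\varepsilon+D_m^2/\sqrt n).
\end{align*}
The left sides and the leading terms are all $O(D_m)$. By \eqref{eq:taylor}, $2n$ times the difference of the two costs equals $Q_{kj}(x^{kj},t;Z^{(m)},\bar Z)$, up to an error of at most
\[
a_m=CD_m(\varepsilon+D_m^2/\sqrt n).
\]
The sign of $Q_{kj}$ therefore determines the assignment unless $|Q_{kj}|\le a_m$. The same holds with $k$ and $j$ exchanged. Finally, $\pi_k(x;\ha^{(m)})x$ and $\pi_k^*(x^{kj})x^{kj}$ differ by $O(\delta_m)$. We may thus take
\[
\Delta(x)=\frac CM\sum_m\Big[\1_{E_m}(x)+\delta_m\1\{\gamma(x)\le C_0\delta_m\}+\sum_{(k,j)}\1\{|Q_{kj}|\le a_m\}\Big].
\]
The inner sum runs over ordered crossing pairs, and $Q_{kj}$ is evaluated as above. By \eqref{eq:tube} and \eqref{eq:sub},
\[
\sqrt n\int\Delta\,d\mu\le\frac CM\sum_m\big(D_m^2/\sqrt n+\sqrt{a_m}\big).
\]
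Taking $L^2$ norms proves (a).

(b) It suffices to bound $\|F^{\bZ}-F^\infty\|_1$ in $L^2$. We pass through $F'=M^{-1}\sum_mg(\cdot;Z^{(m)},0)$ and its expectation.

First, replacing $\bar Z$ by $0$ changes $Q_{kj}$ by at most $CD_m|\bar Z|$ on $|t|\le CD_m$. Outside this range both indicators vanish. By \eqref{eq:sub},
\[
\|F^{\bZ}-F'\|_1\le\frac CM\sum_m(D_m|\bar Z|)^{1/2}.
\]
Since $\E|\bar Z|^2\le C(M^{-1}+n^{-1})$, the right side has $L^2$ norm at most $C(M^{-1/4}+n^{-1/4})$.

Second, $F'(x,t)$ is a mean of $M$ bounded i.i.d.\ terms, each of which vanishes unless $C|Z^{(m)}|\ge|t|$. Its standard deviation is at most $CM^{-1/2}/(1+t^2)$. By Minkowski's inequality, $\|F'-\E F'\|_1$ has $L^2$ norm at most $CM^{-1/2}$.

Third, by \eqref{eq:Q0}, the events in $\E F'$ are half-spaces for $Z^{(1)}$. We have $\PP(\sqrt n|R^{(1)}|>n^{-1/3})\le Cn^{-1/3}$. Together with the Berry--Esseen theorem for one-dimensional projections of $\sqrt n\,\bar\psi^{(1)}$, this gives $|\E F'-F^\infty|\le Cn^{-1/3}$. Both functions are also $O(t^{-4})$. Hence
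\[
\|\E F'-F^\infty\|_1\le C\int\min(n^{-1/3},t^{-4})\,dt\le Cn^{-1/4}.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:rate} and its proof, $\eta$ and $W$ are $O_P(n^{-1/2})$. Apply Lemma~\ref{lem:mass} with $\varepsilon=n^{-1/4}$. By A6, $\E\int\Delta\,d\mu_S=\E\int\Delta\,d\mu$, and likewise for $\Delta'$. Markov's inequality and Proposition~\ref{prop:exp}(c) now give
\begin{align}
\sqrt n(\bar\alpha-\alpha^*)&=\bar Z_\alpha+J_S^{-1}\sqrt n\,W(F^{\bZ})+O_P(n^{-1/8}),\label{eq:rep1}\\
\sqrt n(\bar\alpha-\alpha^*)&=J_S^{-1}\sqrt n\,W(F^\infty)+O_P(n^{-1/8}+M^{-1/4}).\label{eq:rep2}
\end{align}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Put $\tau_n=S/\sqrt n$ and fix a vector $w$. Define $\chi_\tau(u)=\tau(e^{iw^\top u/\tau}-1)$ for $0<\tau<\infty$, and put $\chi_0=0$ and $\chi_\infty(u)=iw^\top u$. These functions are $|w|$-Lipschitz, and $\chi_{\tau_n}\to\chi_\tau$ pointwise. For a deterministic $F$ as in Lemma~\ref{lem:tube},
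\begin{equation}\label{eq:cf}
\E e^{iw^\top\sqrt nW(F)}=\Big(1+\frac{\sqrt n}S\int\chi_{\tau_n}(F_n)\,d\mu\Big)^S\ \longrightarrow\ \exp\int\chi_\tau(F)\,d\fm .
\end{equation}
Indeed, if $\tau>0$ then $S\to\infty$, and if $\tau=0$ then $\sqrt n\int\chi_{\tau_n}(F_n)\,d\mu\to0$. The limit is the characteristic function of $Y_\tau(F)$. If $\tau>0$, then $J_S\to J$ in probability. If $\tau=0$, then $Y_\tau=0$ and $J_S^{-1}=O_P(1)$. Part (ii) follows from \eqref{eq:rep2}.

Now fix $M$. By \eqref{eq:sub}, $F^{\bz}$ is bounded with bounded support, and
\begin{equation}\label{eq:holder}
\|F^{\bz}-F^{\bz'}\|_1\le C|\bz-\bz'|^{1/2}
\end{equation}
for $\bz,\bz'$ in a bounded set. Let $\phi_n(\bz)$ and $\phi(\bz)$ be the left side and the limit in \eqref{eq:cf} for $F=F^{\bz}$. By \eqref{eq:holder}, $\phi_n(\bz_n)\to\phi(\bz)$ whenever $\bz_n\to\bz$. By A5, $\bZ\Rightarrow\bzeta$. Conditioning on $\bZ$ and applying the extended continuous mapping theorem gives
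\[
\E\,e^{iw'^\top\bar Z_\alpha+iw^\top\sqrt nW(F^{\bZ})}=\E\big[e^{iw'^\top\bar Z_\alpha}\phi_n(\bZ)\big]\longrightarrow\E\big[e^{iw'^\top\bar\zeta_\alpha}\phi(\bzeta)\big]
\]
for all $w,w'$. With \eqref{eq:rep1}, this proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Put $r_n=n^{-1}+(S\sqrt n)^{-1}$ and fix $\varepsilon\in(0,1]$. By Lemma~\ref{lem:design} and Hoeffding's inequality, the event $\mathcal E=\{\kappa_S\ge\kappa_0,\ |J_S-J|\le\varepsilon\}$ has probability $1-o(1/n)$.

For a function $0\le u\le C$ with $\mu$-mean $\bar u$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\E\Big(\int u\,d\mu_S\Big)^q\le C\big(\bar u^q+\bar u/S^{q-1}\big),\qquad q=2,3,4 .
\end{equation}
Given the local data, this applies to $U_0$ with $\bar u\le C\rho$. By \eqref{eq:moments}, $\E U_0^2\le Cr_n$ and $\E U_0^4=o(r_n)$.

By Cauchy--Schwarz, $U_1^2\le4\rho^2U_0$. Proposition~\ref{prop:exp}(b) then gives $\eta^2\le Cn(\rho^4+\rho^2U_0)$ on $\mathcal E$. Therefore
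\[
\E[\eta^2U_0^2\1_{\mathcal E}]\le Cn\,\E\big[\rho^4(\rho^2+\rho/S)+\rho^2(\rho^3+\rho/S^2)\big]=o(r_n).
\]
On $\mathcal E\cap\{\eta>\varepsilon\}$ we use $|W-W(F^{\bZ})|\le CU_0\le CU_0\eta/\varepsilon$. On $\mathcal E\cap\{\eta\le\varepsilon\}$ we use Lemma~\ref{lem:mass}(a) and \eqref{eq:ros} with $u=\Delta$. To pass from $F^{\bZ}$ to $F^\infty$, we use Lemma~\ref{lem:mass}(b) and \eqref{eq:ros} with $u=\Delta'$. Together these give
\[
\E\big[|W-W(F^\infty)|^2\1_{\mathcal E}\big]\le\big(C\varepsilon^{1/2}+o(1)\big)r_n .
\]

The quantities $\E|\bar\xi|^2$, $\E\rho^4$ and $\E[|W|^4\1_{\mathcal E}]$ are all $o(r_n)$; the first uses $M\to\infty$. Also $|(J_S^{-1}-J^{-1})W|\le C\varepsilon U_0$ on $\mathcal E$. Use Proposition~\ref{prop:exp}(c) on $\mathcal E$ and boundedness on its complement. Since $\varepsilon$ is arbitrary,
\[
\E|\bar\alpha-\alpha^*-J^{-1}W(F^\infty)|^2=o(r_n).
\]
Finally, $W(F^\infty)$ is a mean of i.i.d.\ terms, so
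\[
\E|J^{-1}W(F^\infty)|^2=\Big(1-\frac1S\Big)\Big|J^{-1}\!\int F_n^\infty d\mu\Big|^2+\frac1S\int|J^{-1}F_n^\infty|^2d\mu .
\]
The map $u\mapsto|J^{-1}u|^2$ is Lipschitz on bounded sets, so Lemma~\ref{lem:tube} applies to both integrals. The right side is thus $|B|^2/n+v/(S\sqrt n)+o(r_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\paragraph{Part (i).}
Bernstein's inequality and a union bound give $\max_m|\bar\psi^{(m)}|=O_P(\sqrt{\log M/n})$. Also $\PP(\max_m|R^{(m)}|>n^{-1/2})\le CM/n\to0$. Hence $\max_m\delta_m=o_P(1/S)$. On the other hand, $\PP(\min_s\gamma(x_s)\le a/S)\le Ca$ for every $a>0$. So $U_0=U_1=0$ with probability tending to one. Proposition~\ref{prop:exp} and \eqref{eq:moments} give $\bar\theta-\theta^*=\bar\psi_N+O_P(1/n)$, which proves the claim.

\paragraph{Part (ii).}
Pass to a subsequence on which $\tau_n\sqrt{\log M}$ is bounded away from zero and $\tau_n\to\tau\in[0,\infty]$. If $\tau>0$, the limit in Theorem~\ref{thm:limit}(ii) has mean $B\ne0$. It is not identically zero, and the claim follows from $M\to\infty$.

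Suppose that $\tau=0$. We show that, with probability bounded away from zero, a single supporting point dominates $W(F^\infty)$.

Since $B\ne0$, some crossing pair has $\pi_k^*\omega_k\ne\pi_j^*\omega_j$ on a set of positive $\mu_{kj}$-measure. At a point of this set, either $\omega_k\ne\omega_j$, or $\omega_k=\omega_j$ and $\pi_k^*\ne\pi_j^*$. In both cases the ratio of the two terms in \eqref{eq:Finf} stays away from $1$ as $|t|\to\infty$. Hence there are constants $C_1,t_0$ and a set $H'\subset H_{kj}$ with $\mu_{kj}(H')>0$ such that
\begin{equation}\label{eq:lower}
|F^\infty(x,t)|\ge e^{-C_1t^2}\qquad(x\in H',\ |t|\ge t_0).
\end{equation}
On all of $\Sigma$ we have $|F^\infty(x,t)|\le Ce^{-t^2/C_2}$ for some $C_2$. Choose $L\ge1$ with $L^2\ge2C_1C_2$, and put
\[
T=\min\Big\{\frac1{\tau_n},\ \Big(\frac{\log M}{16C_1}\Big)^{1/2}\Big\}.
\]
Then $T\to\infty$, $T/\sqrt n\to0$, $1/C\le\tau_nT\le1$ and $S\to\infty$.

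Let $E\subset\X$ be the set where $\sqrt n|t_{k'j'}|\le LT$ for some crossing pair. Let $E'\subset E$ be the set where $x^{kj}\in H'$, $T/2\le\sqrt n|t_{kj}|\le T$, and $\sqrt n|t_{k'j'}|>LT$ for every other crossing pair. By \eqref{eq:tube}, \eqref{eq:two} and A6,
\[
S\mu(E)\le C,\qquad S\mu(E')=\big(\mu_{kj}(H')+o(1)\big)\tau_nT\ge1/C .
\]
Consider the event that exactly one supporting point lies in $E$, and that this point lies in $E'$. Its probability is $S\mu(E')(1-\mu(E))^{S-1}\ge1/C$.

The quantity $S\,W(F^\infty)$ is a sum over supporting points and crossing pairs. On the event above, exactly one of its terms has $|t|\le LT$. By \eqref{eq:lower}, that term has norm at least $e^{-C_1T^2}$. The norms of all the terms with $|t|>LT$ have total expectation at most
\[
C\tau_n\int_{|t|>LT}e^{-t^2/C_2}\,dt\le Ce^{-2C_1T^2},
\]
so their sum is $o_P(e^{-C_1T^2})$. With probability bounded away from zero, therefore,
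\[
\sqrt n\,|W(F^\infty)|\ge\frac{e^{-C_1T^2}}{2\tau_n}\ge M^{-1/16}.
\]
The remainder in \eqref{eq:rep2} is $O_P(M^{-1/8})$, and $J_S$ is bounded. Hence $\sqrt N|\bar\alpha-\alpha^*|\ge M^{7/16}/C$ with probability bounded away from zero.

\paragraph{Part (iii).}
Let $\Lambda(\bz)=\int F^{\bz}d\fm$, which is the mean of $Y_\tau(F^{\bz})$. It is continuous by \eqref{eq:holder}, and $|\Lambda(\bz)|\le C|\bz|$ by \eqref{eq:sub}. It is even, because $F^{-\bz}(x,-t)=F^{\bz}(x,t)$. Since $\bar\zeta_\alpha$ is odd in $\bzeta$, Jensen's inequality given $\bzeta$ yields
\[
\E|\bar\zeta_\alpha+J^{-1}Y_\tau(F^{\bzeta})|^2\ge\E|\bar\zeta_\alpha|^2+\E|J^{-1}\Lambda(\bzeta)|^2 .
\]
The law of $\bzeta$ has full support, so it remains to find one point where $\Lambda\ne0$.

Take $k<j$ with $\mu_{kj}\neq0$. Let $z^{(1)}=-z^{(2)}$ be the unit vector along the intercept of $b_k$, and let the other $z^{(m)}$ vanish. Then $\bar z=0$. For these two machines, and for each $j'$ that crosses $k$, \eqref{eq:Q0} gives $Q_{kj'}=G_{11}(t^2\pm2t)$. This is negative on an interval of length $2$. All the other $Q$ are nonnegative. The intercept coordinate of block $k$ of $\Lambda(\bz)$ is therefore
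\[
-\frac4M\sum_{j'}\int\pi_k^*\,d\mu_{kj'}<0 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\paragraph{Part (i).}
The argument is standard; for identifiability see also \citet{JT}. For almost every $x$, the $K$ true Gaussian densities are distinct. A combination of distinct Gaussian densities with polynomial coefficients vanishes only if all the polynomials vanish, as one sees by comparing their decay as $y\to\infty$.

If $f(\cdot|x;\theta)=f(\cdot|x;\theta^*)$ almost everywhere, the components and weights therefore agree up to a permutation depending on $x$. One permutation occurs on a set of positive measure. Affine functions that agree on such a set are equal, so $\theta$ is a relabeling of $\theta^*$. Similarly, let $w^\top\nabla_\theta f=0$ almost everywhere at $\theta^*$. The polynomial coefficients of degrees two, one and zero show in turn that the variance, regression and gating blocks of $w$ vanish. Thus $I$ is invertible.

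Uniformly in $\theta$, we have $|\log f|\le C(1+y^2)$, and the derivatives of $\log f$ of order $i=1,2,3$ are at most $C(1+y^2)^i$. In particular the score has an exponential moment. Fix $\varepsilon>0$. A finite net and Rosenthal's inequality give an event, of probability $1-O(n^{-q})$ for every $q$, with two properties. The sample mean of $(1+y^2)^3$ is bounded, and the mean log-likelihood and its Hessian are uniformly within $\varepsilon$ of their expectations.

For small $\varepsilon$, on this event, the relabeled MLE lies in an interior ball around $\theta^*$ on which the Hessian is at most $-I/2$. Let $\dot\ell$ and $\ddot\ell$ be the mean score and Hessian at $\theta^*$. The likelihood equation gives
\[
|\xi|\le C|\dot\ell|,\qquad|\xi-I^{-1}\dot\ell|\le C|\dot\ell|\big(|\dot\ell|+|\ddot\ell+I|\big).
\]
The last bound has $L^q$ norm $O(1/n)$ for every $q$. The complementary event is negligible, by boundedness of $\xi$ and Cauchy--Schwarz. This proves A5.

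\paragraph{Part (ii).}
We show that $JB$ is a real-analytic function of $(\alpha^*,\vartheta)$, where $\vartheta=\sigma^{-2}$, and that it is not identically zero. Its zero set in the connected domain $\R^{(K-1)(d+1)}\times(0,\infty)$ is then Lebesgue-null.

\emph{Analyticity.} Put $a_k=(y-x^\top b_k^*)^2/2$ and $a=\min_ka_k$. Then
\[
f=\sqrt{\vartheta/(2\pi)}\;e^{-\vartheta a}\sum_k\pi_k(x;\alpha^*)e^{-\vartheta(a_k-a)} .
\]
At a real parameter, the last sum is bounded below uniformly in $(x,y)$. Its derivatives in $(\alpha^*,\vartheta)$ are uniformly bounded on a complex neighborhood, because $ue^{-u\operatorname{Re}\vartheta}$ is bounded for $u\ge0$. Its modulus is therefore bounded below on a smaller neighborhood.

On that neighborhood, $\nabla_\theta f\,\nabla_\theta f^\top/f$ is holomorphic and is dominated by $C(1+y^2)^2e^{-a/C}$. Hence $I$ is real-analytic, and so is $V$. We have $\omega_k(x)^2=x^\top V_{b_k}x$, where $V_{b_k}$ is the diagonal block of $b_k$. This is bounded below, so $\omega_k(x)$ extends holomorphically to a neighborhood that is uniform over bounded $x$. Analyticity of $JB$ follows from \eqref{eq:B}.

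\emph{A nonzero value.} Take $k<j$ with $\mu_{kj}\ne0$. Choose constant gates with $\pi_k^*>\pi_l^*$ for all $l\ne k$, and let $\sigma\to0$. Write $y=x^\top b^*_L+\sigma\epsilon$, where $L$ is the latent label and $\epsilon$ is standard normal. Multiply the regression scores by $\sigma$ and the variance scores by $\sigma^2$. The scores are then the conditional expectations, given $(x,y)$, of
\[
(\1\{L=l\}-\pi_l^*)\,x,\qquad\1\{L=l\}\,\epsilon\,x,\qquad\1\{L=l\}(\epsilon^2-1)/2 .
\]
They are thus bounded in $L^4$. For almost every $x$, the posterior probabilities of the wrong labels vanish faster than any power of $\sigma$. So the scores converge to the displayed variables almost surely, and hence in $L^2$.

The limiting covariance is invertible and block diagonal. Its block for $b_l$ is $\pi_l^*\Omega$, where $\Omega=\int xx^\top d\mu$. Hence $\pi_l^*\omega_l(x)/\sigma\to(\pi_l^*\,x^\top\Omega^{-1}x)^{1/2}$, uniformly over bounded $x$. By \eqref{eq:B}, the intercept coordinate of block $k$ of $JB/\sigma$ tends to
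\[
\frac4{\sqrt{2\pi}}\sum_{l}\big(\sqrt{\pi_l^*}-\sqrt{\pi_k^*}\big)\int(x^\top\Omega^{-1}x)^{1/2}\,d\mu_{kl}(x),
\]
where the sum runs over the experts $l$ that cross $k$. This limit is strictly negative, so $JB\neq0$ for small $\sigma$. \qed

\end{document}
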